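# OPERATOR DUALITY AT PARETO MAXIMA: AN EXACT CRITERION FOR FINITELY MANY OBJECTIVES OR PARAMETERS

Claude

*Autonomous unpublished manuscript*

For concave vector maximization we give a necessary and sufficient condition for a Pareto maximum, proper or not, to have a linear operator as a multiplier. The condition consists of inequalities between dimensions and needs no constraint qualification. It is proved for finitely many objectives with an arbitrary perturbation space, and for finitely many perturbation parameters with Borel data in separable Banach spaces. For $m$ objectives, $d$ parameters and a closed solid ordering cone, we then determine which maxima have a multiplier for every perturbation satisfying Slater's condition, and which restricted families of operators may be used in the dual. For linear programs with one additional quadratic term, under Slater's condition, a convex family of dimension $2d$ suffices exactly when $m-1$ is at most the Hurwitz–Radon number of $d$.

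## 0. INTRODUCTION

Throughout, $X$, $Q$ and $Y$ are real linear spaces, and $Y$ is ordered by a pointed convex cone $Y_+\ne\{0\}$. We put $Y_{++}=Y_+\setminus\{0\}$ and write $y<y'$ for $y'-y\in Y_{++}$. The symbols Max and Min refer to this Pareto order. We identify $Y$ with $\{0\}\times Y\subset Q\times Y$.

The problem

$$\operatorname{Max} f(X)\tag{P}$$

is perturbed by a function $\Phi:X\times Q\to Y\cup\{-\infty\}$ with $\Phi(x,0)=f(x)$. All problems are assumed *concave*, in the sense that the set

$$E=\{(q,y): y\le \Phi(x,q)\text{ for some }x\in X\}$$

is convex. The *Slater condition* requires $0$ to lie in the intrinsic core of the projection $E_Q$ of $E$ to $Q$. It is assumed only where stated.

For a linear operator $l:Q\to Y$ let

$$v(l)=\{y\in Y: y\not<\Phi(x,q)+l(q)\ \ \forall (x,q)\in X\times Q\}.$$

For a family $\mathscr L$ of operators, $v(\mathscr L)$ is the union of these sets. The *operator dual* of Tran Quoc Chien [18] is

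$$\operatorname{Min} v(\mathscr L).\tag{D}$$

No element of $v(l)$ is smaller than a value of $f$. Hence a point $y_*\in\operatorname{Max}f(X)$ belongs to $\operatorname{Min}v(\mathscr L)$ exactly when $y_*\in v(l)$ for some $l\in\mathscr L$. We call such an $l$ a *multiplier* at $y_*$. No sign condition is imposed on it.

In [18, Theorems 2.9 and 2.11] multipliers are obtained under the Slater condition in two cases. Either $y_*$ is *proper*, that is, it maximizes a strictly positive functional over $f(X)$, or $\Phi$ is strictly concave. The family $\mathscr L$ must satisfy a completeness condition, and a small family of rank one operators does so [18, Theorem 2.15]. These arguments rest on a single scalarizing functional. So do the standard results for linear problems [5], proper maxima [16] and weak maxima [6]. Other theories change the dual itself, using lexicographic orders [12], convex processes [8] or set-valued objectives [9].

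For scalar problems the exact answer is classical: a continuous multiplier exists if and only if the value function has bounded steepness (Gale [7]). We know of no counterpart for Pareto maxima. The stability condition of [16] is defined as the existence of subgradients itself.

This paper supplies such a counterpart. To $y_*$ we attach a decreasing chain of subspaces $V_1\supset V_2\supset\dots$ of $Q\times Y$. If $\dim Y=m$ and $Q$ is a separable normed space, a continuous multiplier exists if and only if

$$\dim (Y\cap V_j)\le m-j,\qquad j=1,\dots,m.$$

Section 1 proves a dual form of this criterion for arbitrary $Q$. Section 2 derives the form above, and also a min–max formula for $\dim Q<\infty$. Section 3 gives consequences in finite dimensions, and Section 4 finds the exact completeness condition. We do not treat the case in which $Q$ and $Y$ are both infinite-dimensional.

Several tools are borrowed. Lexicographic separation is classical, see [13]. Our chain is a form of the facial reduction of Borwein and Wolkowicz [4], and its length corresponds to Sturm's singularity degree [17]. The convexity of the set of reducing sequences was used by Liu and Pataki [11]. The counting argument is the nested case of Rado's transversal theorem [14].

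Fix $y_*\in\operatorname{Max}f(X)$ and put

$$K=\{t\,(q,\,y-y_*): t>0,\ y<\Phi(x,q)\text{ for some }x\in X\}.$$

This set consists of the positive multiples of the convex set $E-y_*-Y_{++}$. The definitions give

**0.1. Proposition.** The set $K$ is a convex cone, $0\notin K$, and $-Y_{++}\subset K$. For every $c\in K$ there is $p\in Y_{++}$ with $c\pm p\in K$. An operator $l$ is a multiplier if and only if the graph of $-l$ does not meet $K$.

## 1. FINITELY MANY OBJECTIVES

In this section $\dim Y=m<\infty$. We fix a linear space $Q^*$ of linear functionals on $Q$, for example all of them, or those continuous in a given topology. We admit the operators $l$ with $y^*\circ l\in Q^*$ for all $y^*\in Y^*$. For $u\in R^j$, the notation $u\prec0$ means that the first nonzero coordinate of $u$ is negative, and $u\preceq0$ also allows $u=0$.

**1.1. Definition.** A *support of length* $j$ is a linear map $\pi=(n_1,\dots,n_j):Q\times Y\to R^j$, with $n_i=(q_i^*,y_i^*)\in Q^*\times Y^*$, such that

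$$\pi(c)\preceq0\quad\forall c\in K.$$

Its *weights* are $y_1^*,\dots,y_j^*$. It is *strict* if $\pi(c)\prec0$ on $K$. The *degree* of $y_*$ is the least length of a strict support, or $\infty$ if there is none. We denote by $\Lambda_j\subset Y^*$ the linear span of the last weights $y_j^*$ of all supports of length $j$.

The supports of a given length form a convex cone. The sum of a support and a strict support is strict.

**1.2. Lemma.** (a) If $\pi$ is a strict support, every solution $l$ of

$$y_i^*\circ l=q_i^*,\qquad i=1,\dots,j,\tag{1.2.1}$$

is a multiplier.

(b) If $l$ is a multiplier, then $Y^*$ has a basis $y_1^*,\dots,y_m^*$ such that the functionals $(y_i^*\circ l,y_i^*)$ form a strict support.

Proof. (a) The map $\pi$ vanishes on the graph of $-l$ and nowhere on $K$.

(b) The convex cone $M=\{y+l(q):(q,y)\in K\}$ does not contain $0$. Choose $y_1^*\neq0$ nonpositive on $M$. Next choose $y_2^*$, not identically zero on $\ker y_1^*$, which is nonpositive on $M\cap\ker y_1^*$. Continue in the common kernel. After $m$ steps this kernel is $\{0\}$, which gives the assertion. ∎

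**1.3. Lemma.** We have $\Lambda_1\subset\Lambda_2\subset\cdots$. The tuples of weights of the supports of length $m$ span the space $\Lambda_1\times\dots\times\Lambda_m$.

Proof. A support remains a support if we delete its last component, insert a zero component anywhere, or double one component. Inserting zero in front gives $\Lambda_j\subset\Lambda_{j+1}$. Deletion shows that every tuple of weights lies in the product.

Conversely, take a support of length $j\le m$ and append zeros up to length $m$. Double its $j$-th component and subtract the original tuple of weights from the new one. The difference has $y_j^*$ in place $j$ and zeros elsewhere. Such tuples span the product. ∎

**1.4. Dimension Condition:**

$$\dim\Lambda_j\ge j,\qquad j=1,\dots,m.$$

**1.5. Theorem.** (Direct Duality.) Let $\dim Y=m$. A Pareto maximum has a multiplier if and only if the dimension condition holds. In that case its degree $k$ is at most $m$, and there is a strict support of length $k$ with linearly independent weights. In particular, there is a multiplier of rank at most $k$.

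Proof. If a multiplier exists, Lemmas 1.2(b) and 1.3 give $j$ independent elements of $\Lambda_j$ for each $j\le m$.

Suppose that the condition holds. We can successively choose independent $y_j^*\in\Lambda_j$. Thus the determinant is a nonzero polynomial on $\Lambda_1\times\dots\times\Lambda_m$. By Lemma 1.3, the convex cone of tuples of weights has interior points in this space. Hence some support of length $m$ has independent weights. It can be written as

$$\pi(q,y)=A\,(y+l(q)),$$

where $A:Y\to R^m$ is an isomorphism and $l$ is an admitted operator.

Suppose that $\pi(c)=0$ for some $c\in K$. Take $p\in Y_{++}$ with $c\pm p\in K$. Then $\pm Ap\preceq0$, so $p=0$, a contradiction. Therefore $\pi$ is strict, $k\le m$, and $l$ is a multiplier.

Finally, let $\pi_0$ be a strict support of length $k$, and let $\pi_1$ consist of the first $k$ components of $\pi$. For small $\varepsilon>0$, the support $\pi_1+\varepsilon\pi_0$ is strict and has independent weights. Its system (1.2.1) has a solution of rank at most $k$. ∎

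## 2. THE CHAIN OF SUBSPACES

We now express the criterion through the primal problem alone. In this section $Q$ and $Y$ are separable normed spaces, and all functionals and operators are continuous.

**2.1. Definition.** Put $V_0=Q\times Y$. Given $V_\alpha$, put $K_\alpha=K\cap V_\alpha$, and let $V_{\alpha+1}$ be the largest linear subspace contained in the closure of $K_\alpha\cup\{0\}$. At a limit ordinal take the intersection of the preceding spaces.

The $V_\alpha$ form a decreasing chain of closed subspaces. By the bipolar theorem, $V_{\alpha+1}$ is the common kernel of all functionals that are nonpositive on $K_\alpha$.

**2.2. Lemma.** Let $\dim Y<\infty$. Then $\Lambda_j$ is the annihilator of $Y\cap V_j$. The degree of $y_*$ is the least integer $k$ with $K_k=\emptyset$, or $\infty$ if there is none.

Proof. Every support $(n_1,\dots,n_j)$ vanishes on $V_j$. Indeed, by induction its first $j-1$ components vanish on $V_{j-1}$. Hence $n_j\le0$ on $K_{j-1}$, and so $n_j=0$ on $V_j$.

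The set $K_{j-1}\setminus V_j$ is covered by the open sets $\{n<0\}$, where $\|n\|\le1$ and $n\le0$ on $K_{j-1}$. By separability, countably many of them suffice. Summing these functionals with coefficients $2^{-i}$, we obtain a functional $\nu_j$ which is negative on $K_{j-1}\setminus V_j$ and zero on $V_j$.

It follows that $(\nu_1,\dots,\nu_{j-1},n)$ is a support whenever $n\le0$ on $K_{j-1}$. The weights of these functionals $n$ have common kernel $Y\cap V_j$. This proves the first assertion.

If $K_k=\emptyset$, then $(\nu_1,\dots,\nu_k)$ is strict. If $K_k\ne\emptyset$, every support of length $k$ vanishes somewhere on $K$. ∎

Theorem 1.5 and Lemma 2.2 together yield

**2.3. Theorem.** (Direct Duality, primal form.) Let $\dim Y=m$ and let $Q$ be a separable normed space. A Pareto maximum has a continuous multiplier if and only if

$$\dim(Y\cap V_j)\le m-j,\qquad j=1,\dots,m.$$

**2.4. Remark.** For $Y=R$ with the usual order, the condition reads $(0,1)\notin\overline K$. This means that $\Phi(x,q)-y_*\le C\|q\|$ for some constant $C$, which is Gale's condition [7].

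We turn to finitely many parameters and possibly infinitely many objectives. The following facts about separable Banach spaces will be used; see [10, Sections 8, 9 and 21].

- Analytic sets have the Baire property.
- The sum of two nonmeagre sets with the Baire property has an interior point, and a Baire measurable linear map is continuous (Pettis).
- A subset of a product which has the Baire property and has meagre sections is meagre (Kuratowski–Ulam).

**2.5. Definition.** A convex cone $M$ in a Banach space $V$ is *thick* if it lies in a closed subspace of finite codimension and has an interior point relative to that subspace.

In finite dimensions, thick simply means nonempty.

**2.6. Lemma.** Let $M$ be a convex cone in a separable Banach space $V$, with $0\notin M$.

(a) If $M$ is thick and $S$ is a finite-dimensional subspace missing $M$, then some nonzero functional on $V$ vanishes on $S$ and is nonpositive on $M$.

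(b) If $M$ is analytic and not thick, then for every $s$ the $s$-tuples whose span misses $M$ are dense in $V^s$.

Proof. (a) Let $H$ be the subspace in Definition 2.5. Separate $S\cap H$ from $M$ within $H$. Extend the functional by zero on a complement of $S\cap H$ in $S$, and then extend it to $V$. The extension is continuous because $H$ is closed and of finite codimension.

(b) We first show that $M+F$ is meagre for every finite-dimensional subspace $F$. Suppose that it is not, and put $H=M-M$. The analytic subspace $H+F$ is nonmeagre, so it equals $V$. Write $F=F_1\oplus F_2$ with $F_1=F\cap H$. Then $V=H\oplus F_2$. Under the projection to $F_2$, preimages of open sets are analytic. The projection is therefore continuous, and $H$ is closed.

The set $M+F_1$ is then nonmeagre in $H$. Write a basis of $F_1$ as $a_i-b_i$ with $a_i,b_i\in M$, and put $c=\sum(a_i+b_i)$. We have

$$M+F_1\subset\bigcup_{n\ge1}(M-nc).$$

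So $M$ is nonmeagre in $H$, and $M+M\subset M$ has an interior point in $H$. This makes $M$ thick, a contradiction.

If the span of $z_1,\dots,z_s$ meets $M$, then $z_i\in\pm M+\operatorname{span}\{z_j:j\ne i\}$ for some $i$. For each $i$, this relation defines an analytic subset of $V^s$ with meagre sections in the variable $z_i$. The union of these subsets is meagre. ∎

Let $\kappa$ be the least ordinal for which $K_\kappa$ is not thick in $V_\kappa$. It exists because, by Lemma 2.6(a) with $S=\{0\}$, the chain decreases strictly as long as the cones are thick. Put

$$e_\alpha=\dim(V_\alpha/V_{\alpha+1})-1\in\{0,1,\dots,\infty\},\qquad\alpha<\kappa .$$

We write pr for the projection to $Q$. A subspace $Q'\subset Q$ is called *dualizable* if the restriction of $\Phi$ to $X\times Q'$ has a multiplier at $y_*$.

**2.7. Theorem.** (Min–Max Formula.) Let $\dim Q=d<\infty$. Suppose that $\dim Y<\infty$, or that $Y$ is a separable Banach space and $K$ is analytic. Then the largest dimension of a dualizable subspace is

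$$\mu=\min_{\beta\le\kappa}\Big(\dim\operatorname{pr}V_\beta+\sum_{\alpha<\beta}e_\alpha\Big).$$

In particular, $y_*$ has a multiplier if and only if $\mu=d$.

The cone $K$ is analytic whenever $X$ is a separable Banach space and $\Phi$ and $Y_+$ are Borel.

Proof. Let $l$ be a multiplier on $Q'$, let $S$ be the graph of $-l$, and put $S_\alpha=S\cap V_\alpha$. For $\alpha<\kappa$, Lemma 2.6(a) gives a nonzero functional on $V_\alpha$ which vanishes on $S_\alpha+V_{\alpha+1}$. Hence $\dim(S_\alpha/S_{\alpha+1})\le e_\alpha$. Since $S$ is finite-dimensional, no dimension is lost at limit ordinals. The map pr is injective on $S$, so for every $\beta\le\kappa$

$$\dim Q'=\dim S_\beta+\sum_{\alpha<\beta}\dim(S_\alpha/S_{\alpha+1})\le\dim\operatorname{pr}V_\beta+\sum_{\alpha<\beta}e_\alpha .$$

Thus $\dim Q'\le\mu$.

For the converse we construct $z_1,\dots,z_\mu$ whose projections are independent and whose span misses $K$. Let $\alpha_i$ be the least $\alpha<\kappa$ with $\sum_{\gamma\le\alpha}e_\gamma\ge i$, and let $\alpha_i=\kappa$ if there is none. We call $\alpha_i$ the level of $i$. A level $\alpha<\kappa$ occurs at most $e_\alpha$ times. Also $\sum_{\gamma<\alpha_i}e_\gamma\le i-1$, and therefore

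$$\dim\operatorname{pr}V_{\alpha_i}\ge\mu-i+1.\tag{2.7.1}$$

Suppose that $\alpha<\kappa$ occurs $s\ge1$ times. Choose a finite-dimensional subspace $F_\alpha\subset V_\alpha$ with

$$\operatorname{pr}F_\alpha=\operatorname{pr}V_\alpha,\qquad \dim F_\alpha/(F_\alpha\cap V_{\alpha+1})\ge s+1.$$

In this quotient the image of $F_\alpha\cap\overline{K_\alpha}$ is a closed pointed cone, so some hyperplane meets it only at $0$. Hence there are $s$-tuples in $F_\alpha$ with no nontrivial linear combination in $\overline{K_\alpha}$. Call such tuples good. They form an open set.

At level $\kappa$ put $F_\kappa=V_\kappa$, and call a tuple good if its span misses $K_\kappa$. These tuples are dense by Lemma 2.6(b). When $\dim Y<\infty$ we have $K_\kappa=\emptyset$, and every tuple is good.

By (2.7.1) we can choose $z_i\in F_{\alpha_i}$ with independent projections, starting from $i=\mu$. So the Gram determinant of the projections is a nonzero continuous polynomial on $\prod_iF_{\alpha_i}$. It is nonzero on an open dense set. We may therefore choose the $z_i$ with independent projections and with a good tuple at every level.

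Suppose that $z=\sum t_iz_i\in K$, and let $\alpha$ be the least level carrying a nonzero coefficient. Then $z\in K_\alpha$. Goodness excludes $\alpha=\kappa$. If $\alpha<\kappa$, the terms of later levels lie in $V_{\alpha+1}$. The sum of the terms of level $\alpha$ then lies in $\overline{K_\alpha}+V_{\alpha+1}=\overline{K_\alpha}$, again contrary to goodness.

Hence the span of the $z_i$ misses $K$. It is a graph over a subspace of dimension $\mu$, and this subspace is dualizable by Proposition 0.1. ∎

## 3. CONSEQUENCES IN FINITE DIMENSIONS

From now on $\dim Y=m$, $\dim Q=d$, and $Y_+$ is closed with nonempty interior. Put $W=f(X)-Y_+$. A *supporting weight* is a functional whose maximum over $W$ is attained at $y_*$. We need a standard fact; compare [18, Lemma 1.13].

**3.1. Lemma.** Under the Slater condition, every supporting weight $y^*$ is the weight of a support of length one.

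Proof. The concave function $q\mapsto\sup\{y^*(y):(q,y)\in E\}$ is finite at $0$, which is a relative interior point of $E_Q$. It therefore has a supergradient $-q^*$ at $0$, and $(q^*,y^*)$ is a support. ∎

**3.2. Theorem.** (Reduction to few parameters.) A Pareto maximum has a multiplier if and only if every subspace of $Q$ of dimension at most $m$ is dualizable. Under the Slater condition, subspaces of dimension at most $m-1$ suffice.

Proof. A restriction of a multiplier is a multiplier. Suppose now that there is no multiplier. By Theorem 2.3, $\dim(Y\cap V_j)>m-j$ for some $j\le m$. Then $V_j\neq\{0\}$, so $K_0,\dots,K_{j-1}$ are nonempty. Choose $c_i\in\operatorname{ri}K_i$ for $i<j$, and let $Q'$ be the span of their projections. Under the Slater condition $\operatorname{pr}K$ is a subspace, so $\operatorname{pr}(\operatorname{ri}K)=\operatorname{pr}K$ and we can take $\operatorname{pr}c_0=0$. Thus $Q'$ satisfies the stated bound on its dimension.

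The cone of the restricted problem is $K\cap P$, where $P=Q'\times Y$. Since $P$ meets $\operatorname{ri}K_i$, we have $\overline{K_i\cap P}=\overline{K_i}\cap P$ by [15, Corollary 6.5.1]. By induction, the restricted chain is $V_i\cap P$ for $i\le j$. Its intersections with $Y$ are unchanged. So $Q'$ is not dualizable, by Theorem 2.3. ∎

Next we determine how far properness can be weakened if nothing is known about the perturbation except $d$ and the Slater condition.

**3.3. Lemma.** Let $\theta:[0,\infty)\to[0,\infty)$ satisfy $\theta(0)=0$ and $\theta(s)=o(s)$ as $s\to0$. For every integer $r\geq0$ there are convex nondecreasing functions $\beta_0,\dots,\beta_r$ on $R$, vanishing for $s\le0$, such that $\beta_i(s)=o(s)$ and

$$\theta\le\beta_r\circ\dots\circ\beta_0\quad\text{on some interval }[0,s_0],\ s_0>0.$$

Proof. For $s>0$ put

$$\varepsilon(s)=\min\Big\{1,\ s+\sup_{0<t\le s}\theta(t)/t\Big\},\qquad \beta_0(s)=\int_0^{2s}\sqrt{\varepsilon(t)}\,dt .$$

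Then $\beta_0$ is a convex increasing bijection of $[0,\infty)$, and $\beta_0(s)=o(s)$. Since $\beta_0(s)\ge s\sqrt{\varepsilon(s)}$, we have $\theta=o(\beta_0)$. Thus $\theta=\theta_1\circ\beta_0$ with $\theta_1(s)=o(s)$. Repeating the construction gives $\theta=\theta_{r+1}\circ\beta_r\circ\dots\circ\beta_0$, where $\theta_{r+1}(s)\le s$ near $0$. ∎

**3.4. Theorem.** (Duality for all perturbations.) Let $W=W-Y_+$ be a convex subset of $Y$, let $y_*\in\operatorname{Max}W$, and let $r$ be the dimension of the cone of supporting weights. For a given $d$ the following are equivalent.

(a) Every concave problem with $\dim Q=d$ and $f(X)-Y_+=W$ which satisfies the Slater condition has a multiplier at $y_*$.

(b) The maximum $y_*$ is proper, or $r>d$.

Proof. Assume (b). If $y_*$ is proper, Lemma 3.1 gives a strict support of length one with nonzero weight, and Lemma 1.2(a) applies. If $r>d$, Lemma 3.1 gives $r$ independent functionals vanishing on $V_1$. Then $e_0\ge d$, and Theorem 2.7 gives $\mu=d$.

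Now let $y_*=0$ be improper and let $r\le d$. We construct a problem without a multiplier. Let $U$ be the common kernel of the supporting weights, so that $\dim Y/U=r$. All these weights are nonnegative on $Y_+$. A weight in the relative interior of their cone vanishes at some $g\in Y_{++}$. Then all of them vanish at $g$, that is, $g\in U$.

Fix $e\in\operatorname{int}Y_+$ and put

$$\omega(y)=\inf\{t:y-te\in W\}.$$

This is a finite convex function with $\omega(0)=0$. Its subgradients at $0$ are supporting weights, so $\omega(u)=o(|u|)$ for $u\in U$. Apply Lemma 3.3 to

$$\theta(s)=s^2+\max\{|\omega(u)|:u\in U,\ |u|\le s\}.$$

On $R^d\times U$ define

$$\gamma_0=\beta_0(|u|),\qquad\gamma_j=\beta_j(\gamma_{j-1}-q_j),\quad j=1,\dots,r.$$

Each $\gamma_j$ is convex and is $o(|q|+|u|)$. Put

$$E_1=\{(q,u-te):u\in U,\ |u|\le s_0,\ t\ge\gamma_r(q,u)\},\qquad E=\operatorname{conv}(W\cup E_1)-Y_+ .$$

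Since $\gamma_r(0,u)\ge\theta(|u|)$ for $|u|\le s_0$, the section of $E_1$ at $q=0$ lies in $W$. Hence the section of $E$ at $q=0$ equals $W$. Also $E_Q=R^d$. The set $E$ arises from the problem with $X=Y$ in which $\Phi(x,q)=x$ for $(q,x)\in E$, and $\Phi=-\infty$ otherwise.

The cone $K$ of this problem has two properties.

(i) We have $R^d\times U\subset\overline K$, because $\gamma_r=o(|q|+|u|)$.

(ii) Let $0\ne q\in R^r\times\{0\}$ have positive last nonzero coordinate $q_i$. Then $(q,u)\in K$ for all $u\in U$. Indeed, at the point $t(q,u+g)$ we have $\gamma_{i-1}<tq_i$ for small $t>0$. So $\gamma_i=\dots=\gamma_r=0$ there, and the point lies in $E$. Now subtract $tg$.

Suppose that $l$ is a multiplier. By Lemma 1.2(b), some $y^*\ne0$ satisfies $y^*(y+l(q))\le0$ on $K$. By (i), $y^*$ vanishes on $U$ and on the range of $l$. So the map $R^r\times\{0\}\to Y/U$ induced by $l$ is not onto, and it has a nonzero kernel vector $q$. After a change of sign, (ii) gives $(q,-l(q))\in K$. This contradicts Proposition 0.1. ∎

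**3.5. Remark.** An improper maximum has $r\le m-1$. So for $d\ge m-1$, statement (a) characterizes properness.

The number $m-1$ in Theorem 3.2 cannot be lowered for $Y_+=R^m_+$, $m\ge2$. Take $W=\{(-x^2,\dots,-x^2,x):x\in R\}-Y_+$. Its maximum $0$ is improper, with $r=m-1$. For $d=m-1$, Theorem 3.4 gives a problem without a multiplier, and also shows that all proper subspaces of $Q$ are dualizable.

**3.6. Example 1.** Lagrange dualization.

Let $x$ range over the positive semidefinite $3\times3$ matrices. Maximize $(-x_{33},x_{12})$ in the order of $R^2_+$ subject to $-x_{22}-x_{13}\ge q$. The Slater condition holds. At $q=0$ the point $y_*=0$ is a Pareto maximum, and

$$K=\{(q,y):(y_1,q,y_2)\prec0\}.$$

Thus $V_1=\{y_1=0\}$ and $V_2$ is the $y_2$-axis. The criterion fails at $j=2$, so there is no multiplier.

Now add a third objective, identically zero, and use the order of $R^3_+$. The dimensions of $Y\cap V_j$ for $j=1,2,3$ are $1,1,0$, so the criterion holds. One multiplier is $l(q)=(q,0,-q)$. Here the first step lowers the dimension by two, which compensates for the second step.

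**3.7. Example 2.** Fenchel dualization.

Let $f_1,\dots,f_n$ be concave on convex sets $S_1,\dots,S_n\subset X$, and equal to $-\infty$ outside them. Take $Q=X^{n-1}$ and

$$\Phi(x,q)=f_1(x)+\sum_{i=2}^nf_i(x+q_i).$$

Multipliers correspond to tuples of operators with $l_1+\dots+l_n=0$ and

$$y_*\not<\sum_{i=1}^n\big(f_i(x_i)+l_i(x_i)\big)\quad\forall x_i\in S_i .$$

So Theorem 1.5 decides direct duality for the Fenchel dual of [18, 2.17], for any linear space $X$. If $\dim X<\infty$ and the interiors of the $S_i$ have a common point, Theorem 3.2 reduces the question to spaces of shifts of dimension at most $m-1$. This bound is independent of $n$ and $\dim X$.

## 4. COMPLETE FAMILIES

We keep the assumptions of Section 3, with $m\ge2$ and $d\ge1$. The completeness conditions of [18] ask for the solvability of one equation $y^*\circ l=q^*$ in $\mathscr L$. At improper maxima several equations may be needed. Let $1\le k\le m$.

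**4.1. $k$-Completeness Condition:** For all independent $y_1^*,\dots,y_k^*\in Y^*$ whose span contains a strictly positive functional, and for all $q_1^*,\dots,q_k^*\in Q^*$,

$$\exists\, l\in\mathscr L:\quad y_i^*\circ l=q_i^*,\qquad i=1,\dots,k.$$

A $k$-complete family is $j$-complete for every $j\le k$.

**4.2. Theorem.** (Exact Completeness.) A family $\mathscr L$ is $k$-complete if and only if, in every concave problem, each Pareto maximum of degree at most $k$ which has a multiplier has one in $\mathscr L$. Necessity holds already for problems with a linear objective and convex quadratic constraints which satisfy the Slater condition.

Proof. Let $\mathscr L$ be $k$-complete. Theorem 1.5 gives a strict support of length at most $k$ with independent weights. Since $-Y_{++}\subset K$, the common kernel of the weights meets $Y_+$ only at $0$. Separating this kernel from a compact base of $Y_+$, we find a strictly positive functional in the span of the weights. Now apply Lemma 1.2(a).

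Conversely, let $y_i^*,q_i^*$ be as in 4.1, and let $l_0$ be any operator solving the equations. Choose a basis $u_1,\dots,u_{k-1},w_k$ of the span of the $y_i^*$ with $w_k$ strictly positive. Let $g$ minimize $(u_1,\dots,u_{k-1})$ lexicographically over the compact set $\{p\in Y_+:w_k(p)=1\}$. Put $w_i=u_i-u_i(g)w_k$ for $i<k$, and $w=(w_1,\dots,w_k)$. Then

$$w(-p)\prec0\quad\forall p\in Y_{++},\qquad w(g)=(0,\dots,0,1).\tag{4.2.1}$$

Take the variables $x=(z,s_1,\dots,s_{k-1})\in Y\times R^{k-1}$ and put $s_0=s_k=0$. Let $\Phi(x,q)=z-l_0(q)$ subject to

$$w_i(z)\le s_{i-1}-s_i^2,\qquad i=1,\dots,k.$$

The Slater condition holds, since $E_Q=Q$.

Every feasible $z$ satisfies $w(z)\preceq0$. Indeed, if $w_1(z)=\dots=w_{i-1}(z)=0$, then $s_1=\dots=s_{i-1}=0$, and so $w_i(z)\le0$.

On the other hand, if $w(z)\prec0$, then $tz$ is feasible for small $t>0$. To see this, let $w_i(z)$ be the first nonzero coordinate. Put $s_j=0$ for $j<i$, and $s_j=(s_{j-1}-tw_j(z))^{1/2}$ for $i\le j<k$. The latter numbers are at least of order $\sqrt t$, so they are well defined and the last constraint holds.

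By (4.2.1), $y_*=0$ is a Pareto maximum. Moreover, $w(z)\prec0$ implies $w(z+\varepsilon g)\prec0$ for small $\varepsilon>0$. It follows that

$$K=\{(q,y):w(y+l_0(q))\prec0\}.\tag{4.2.2}$$

So the degree is at most $k$. The graph of $-l$ misses this cone exactly when $w\circ l=w\circ l_0$. Thus $l_0$ is a multiplier, and any multiplier in $\mathscr L$ solves the given equations. ∎

In particular, the bound on the rank in Theorem 1.5 is attained when $d\ge k$.

We now count the dual variables. Let $\tau_j(a,b)$ be the least codimension of a linear space of real $a\times b$ matrices all of whose nonzero members have rank greater than $j$. Thus $\tau_0=0$.

**4.3. Theorem.** The least dimension of a convex $k$-complete family is

$$d+\tau_{k-1}(m-1,d).$$

Proof. Let $j\le\dim Z<\infty$. Call a linear space $\mathscr M$ of operators $Q\to Z$ *$j$-transitive* if the map $l\mapsto(z_1^*\circ l,\dots,z_j^*\circ l)$ takes $\mathscr M$ onto $(Q^*)^j$ for all independent $z_i^*\in Z^*$. Surjectivity fails exactly when a nonzero tensor $\sum_{i\le j} z_i^*\otimes q_i$ annihilates $\mathscr M$. So the least dimension of a $j$-transitive space is $\tau_j(\dim Z,d)$. This duality is well known, see [3].

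Let $\mathscr L$ be convex and $k$-complete. The direction space of its affine hull is also $k$-complete, so we may assume that $\mathscr L$ is linear. Fix a strictly positive $y^*$. The subspace $\{l\in\mathscr L:y^*\circ l=0\}$ has codimension $d$ in $\mathscr L$. It is a $(k-1)$-transitive space of operators into $\ker y^*$. This proves the lower bound.

For the upper bound, fix $e\in Y_{++}$ and take a $(k-1)$-transitive space $\mathscr M$ of operators $Q\to Y/Re$ of least dimension. Let $\mathscr L$ consist of all their liftings to $Y$. Then $\dim\mathscr L=d+\dim\mathscr M$.

The span in 4.1 contains a functional that is positive at $e$. After a change of basis, $y_1^*,\dots,y_{k-1}^*$ vanish at $e$ and $y_k^*(e)=1$. We solve the first $k-1$ equations by transitivity, and the last by adding an operator with range in $Re$. ∎

The case $k=2$ already occurs when a single quadratic term is added to a linear program.

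**4.4. Definition.** Fix $e\in\operatorname{int}Y_+$. A *program with one quadratic term* has $\dim X<\infty$ and

$$\Phi(x,q)=a(x,q)-b(x,q)\,e$$

on a polyhedron $G\subset X\times Q$, with $\Phi=-\infty$ elsewhere. Here $a$ is affine and $b$ is a real convex quadratic function.

**4.5. Theorem.** (Direct Duality.) The inclusion

$$\operatorname{Max}f(X)\subset\operatorname{Min}v(\mathscr L)$$

holds for all programs with one quadratic term satisfying the Slater condition if and only if $\mathscr L$ is $2$-complete.

Proof. Let $\mathscr L$ be $2$-complete. Translate so that $y_*=0=\Phi(0,0)$. Absorbing affine terms into $a$, we may assume that $a$ is linear and $b$ is a positive semidefinite form.

Take a nonzero supporting weight $y_1^*$. Then $y_1^*(e)>0$. By Lemma 3.1 it extends to a support $n_1=(q_1^*,y_1^*)$. Put $\lambda(x,q)=q_1^*(q)+y_1^*(a(x,q))$. On $G$ we have $\lambda\le y_1^*(e)\,b$, and scaling towards the origin gives $\lambda\le0$. Hence $n_1(q,\Phi(x,q))$ vanishes exactly on the polyhedron

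$$F=\{(x,q)\in G:\lambda(x,q)=0,\ b(x,q)=0\}.$$

The cone generated by $\{(q,a(x,q)):(x,q)\in F\}$ is polyhedral, since $0\in F$. By maximality it meets $Y_+$ only at $0$. Separating it from a compact base of $Y_+$ gives a functional $n_2$ which is nonpositive on it and has strictly positive weight $y_2^*$. Then $(n_1,n_2)$ is a strict support.

If $y_1^*$ and $y_2^*$ are independent, $2$-completeness and Lemma 1.2(a) give a multiplier in $\mathscr L$. Otherwise $y_1^*$ is strictly positive, so $n_1$ alone is strict and $1$-completeness suffices.

For necessity, take $w$, $g$ and $l_0$ from the proof of Theorem 4.2 with $k=2$. The functional $w_1$ is nonzero and nonnegative on $Y_+$, so $w_1(e)>0$. Put $X=\ker w_1$ and

$$\Phi(x,q)=x-w_2(x)^2e-l_0(q).$$

Then $w(f(x))\preceq0$ for all $x$. So $0$ is a Pareto maximum, and $K$ is contained in the cone (4.2.2).

To obtain equality, let $w(z)\prec0$. If $w_1(z)<0$, write $z=x-se$ with $x\in X$ and $s>0$. Then $tz<f(tx)$ for small $t>0$. If $w_1(z)=0$, write $z=x-sg$ with $w(x)=0$ and $s>0$. Then $z<f(x)$. Thus (4.2.2) holds, and the multipliers are exactly the solutions of $w\circ l=w\circ l_0$. ∎

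By its definition, $\tau_1(a,d)$ is the least $N$ for which there is a bilinear map $R^a\times R^d\to R^N$ that vanishes only when one argument is zero. Clearly $N\ge d$, and multiplication of polynomials gives $N\le a+d-1$.

Write $d=2^{4s+t}u$ with $u$ odd and $0\le t\le3$. The Hurwitz–Radon number is $\rho(d)=8s+2^t$. By [1, 2], it is the largest dimension of a linear space of real $d\times d$ matrices whose nonzero members are invertible. Hence $\tau_1(a,d)=d$ exactly when $a\le\rho(d)$. Combining this with Theorems 4.3 and 4.5, we arrive at

**4.6. Corollary.** The least dimension of a convex family which gives direct duality for all programs with one quadratic term satisfying the Slater condition is

$$d+\tau_1(m-1,d).$$

It lies between $2d$ and $2d+m-2$, and it equals $2d$ if and only if $m-1\le\rho(d)$.

For three objectives this dimension is $2d$ when $d$ is even and $2d+1$ when $d$ is odd. For $m=d+1$ it is $2d$ exactly when $d=1,2,4$ or $8$.
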